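\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.05in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{center}
{\Large Optimal inference\\ for every measure of inequality}

\vspace*{6mm}
Claude. Autonomous unpublished manuscript
\end{center}

\medskip

\begin{quote}
\noindent
\textbf{Abstract.} A new index of inequality usually requires an asymptotic theory of its own, with conditions on the tails that the index is meant to describe. We show that the Pigou--Dalton transfer principle alone is enough for inference. For any income distribution and any sample size $n$, consider the range of an index over the Hellinger ball of radius $7\sqrt{\log(n/\alpha)/n}$ around the empirical distribution. With probability at least $1-\alpha$, these ranges cover the true values of all indices that respect transfers, simultaneously. For each index and each distribution they are optimal up to a factor $\log n$ in the sample size, and no method can improve the order of this factor. Neither smoothness nor a moment beyond the mean is needed. We also obtain a general central limit theorem for empirical indices, and apply the results to the index of Davydov and Greselin, including the case of infinite variance.
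\end{quote}

\section{Introduction}

Consider a nonnegative income $X$ with cdf $F$, survival function $\bar F=1-F$, quantile function $F^{-1}$ and finite mean $\mu_F$. We use the same letter for a law and for its cdf. The incomes held by the poorest and by the richest fraction $p$ of the population are
\[
L_F(p)=\int_0^pF^{-1}(t)\,dt,\qquad M_F(p)=\int_{1-p}^1F^{-1}(t)\,dt,
\]
and $L_F/\mu_F$ is the Lorenz curve. To follow changes in both tails, Davydov and Greselin (2017) study the curve and the index
\begin{equation}\label{DG}
D_F(p)=1-\frac{L_F(p)}{M_F(p)},\qquad D_F=\int_0^1D_F(p)\,dp
\end{equation}
(we set both to zero if $\mu_F=0$). They prove that the empirical index is asymptotically normal when $F$ is continuous and has a moment of order $2+\delta$. Their proof adapts that of Greselin, Pasquazzi and Zitikis (2010) for the Zenga index.

Such an analysis must be repeated for each new way of comparing the poor with the rich. It does not cover an index chosen after looking at the data. It also gives no guarantee at a given sample size, and under heavy tails the normal and bootstrap approximations can be poor (Davidson and Flachaire, 2007). We ask whether one method can be valid, and close to the best possible, for all indices and all distributions.

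The indices in use share one property. Write $F\cx G$ if $\mu_F=\mu_G$ and $L_F\ge L_G$. This is the convex order, and it expresses that $F$ arises from $G$ by transfers from richer to poorer people. Let $\cP$ be the set of laws with finite mean on the income range, which is either $[0,\infty)$ or a known interval $[0,b]$. We call \emph{index} any map $T:\cP\to[-\infty,\infty]$ satisfying the transfer principle
\begin{equation}\label{PD}
F\cx G\quad\Longrightarrow\quad T(F)\le T(G).
\end{equation}
Examples are $D_F$, each ordinate $D_F(p)$, top shares, and the Gini, Zenga, Palma, Theil and Atkinson measures. No continuity is required. We prove the following.

\begin{itemize}
\item One construction gives confidence intervals for all indices, with simultaneous coverage at least $1-\alpha$, for every $n$ and every $F\in\cP$ (Theorem \ref{ThMain}).
\item For each $T$ and each $F$, a valid confidence bound based on $c_\alpha n/\log n$ observations improves on ours with probability at most $3\alpha$, even if it was designed for that $T$ and that $F$ (Corollary \ref{CoOpt}).
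\item This order is exact. For a suitable functional of the curve \eqref{DG}, every valid method is beaten at some $F$, with probability at least $1-3\alpha$, by a valid method that uses $C_\alpha n/\log n$ observations (Theorem \ref{ThLog}).
\item If an index is differentiable in the Hellinger distance, with a mild condition on the remainder, then its empirical version is asymptotically normal (Theorem \ref{ThCLT}).
\end{itemize}

We recall the closest earlier work. Dufour \textit{et al.} (2022) document, for inequality measures, failures of the type found by Bahadur and Savage (1956), and they propose one-sided bounds. Deng \textit{et al.} (2023) derive finite-sample bounds for a broad family of dispersion measures from confidence bands for the cdf. Their guarantee is coverage, while our main concern is to have coverage and optimality together. Optimizing a functional over a neighbourhood of the empirical law is the method of Donoho (1988). With divergence balls it is generalized empirical likelihood, usually calibrated asymptotically (Baggerly, 1998; Lam, 2019).

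Our benchmark is a local form of the Hellinger modulus of Donoho and Liu (1991), who show that it is attainable for linear functionals on convex models. Compton and Valiant (2025) attain it up to logarithms in some location problems and show that it is unattainable in others. The idea of controlling the Hellinger distance by a weaker, estimable one appears there and in Compton and Li (2026), under restrictions on the shape of the density. Here the distribution is arbitrary, and the only structure is \eqref{PD}.

Section \ref{estimators} defines the estimators. Section \ref{main} contains the main results, and the lemmas they use are proved in Section \ref{proofs}. Section \ref{application} returns to the index \eqref{DG}, and Section \ref{conclusion} concludes.

\section{Estimators}\label{estimators}

Let $X_1,\dots,X_n$ be an i.i.d.\ sample from $F\in\cP$, with order statistics $X_{1:n}\le\dots\le X_{n:n}$ and empirical law $F_n$. The point estimator of an index $T$ is $\widehat T_n=T(F_n)$.

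The interval estimator uses the Hellinger distance, given by $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$. We need some standard facts. The function $H^2$ is jointly convex and weakly lower semicontinuous, and it does not increase when the same Markov kernel is applied to both laws. Moreover, with $\tv$ the total variation distance and $A$ any Borel set,
\[
\tfrac12H^2\le\tv\le H,\qquad \big|\sqrt{F(A)}-\sqrt{G(A)}\big|\le H(F,G),\qquad H(F^{\otimes m},G^{\otimes m})\le\sqrt m\,H(F,G).
\]
Denote by $T_-(F,r)$ and $T_+(F,r)$ the infimum and the supremum of $T(G)$ over all $G\in\cP$ with $H(F,G)\le r$. For $0<\alpha\le1/2$ put
\begin{equation}\label{bounds}
r_n=7\sqrt{\frac{\log(n/\alpha)}{n}},\qquad \underline T_n=T_-(F_n,r_n),\qquad \overline T_n=T_+(F_n,r_n).
\end{equation}

The problem defining $\underline T_n$ is finite dimensional. By \eqref{PD}, the mass that $G$ puts outside the sample may be collapsed to its mean. So it is enough to consider the laws
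\[
G=w_0\delta_y+\sum_{i=1}^nw_i\delta_{X_i}\qquad\text{with}\qquad\sum_{i=1}^n\sqrt{w_i/n}\ge1-r_n^2/2 .
\]
For $\overline T_n$ on $[0,b]$, that mass is spread to the points $0$ and $b$ instead.

Notice that the ball in \eqref{bounds} is not a confidence set for $F$. If $F$ is continuous, then $H(F_n,F)$ takes its maximal value $\sqrt2$ for every sample.

\section{Inferential results}\label{main}

We first show that the ball around $F_n$ nevertheless contains a law more equal than $F$ and a law less equal than $F$. Validity and optimality follow from this. We then prove that the logarithm is necessary, and end with asymptotic normality. Probability bounds for non-measurable events are meant as inner or outer probabilities.

\subsection{A distance adapted to transfers}

It is convenient to allow auxiliary laws on the compact interval $[0,\infty]$. For $y\in[0,\infty]$, write $P\preceq_yQ$ if
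\[
P(x)\le Q(x)\ \text{ for }x<y,\qquad P(x)\ge Q(x)\ \text{ for }x\ge y .
\]
In words, $P$ is obtained from $Q$ by moving incomes towards $y$. Define $\rho(F,G)$ as the infimum of the numbers $r$ such that, for every $y\in[0,\infty]$, there are laws $P,Q$ with
\begin{equation}\label{rho}
P\preceq_yG\preceq_yQ,\qquad H(F,P)\le r,\qquad H(F,Q)\le r .
\end{equation}
Lemma \ref{LeMetric} shows that $\rho$ is a metric and that $\rho\le H$.

We shall also consider the models $\cP_\Psi=\{G:\bar G\le\Psi\}$, where $\Psi$ is the survival function of a law in $\cP$, for instance a Pareto law. We say that $F$ is \emph{interior} to $\cP_\Psi$ if $4\bar F(x)\le\Psi(x)$ whenever $\Psi(x)<1$.

\begin{theorem}\label{ThRho}
Let $F,G\in\cP$.
\begin{itemize}
\item[(a)] For every $n$, a sample from $F$ satisfies $\Prob\{\rho(F_n,F)<r_n\}\ge1-\alpha$.
\item[(b)] If $\rho(F,G)<r$, there are $G^-,G^+\in\cP$ with $G^-\cx G\cx G^+$ and $H(F,G^\pm)\le r$.
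\item[(c)] If, in addition, $G\in\cP_\Psi$ and $F$ is interior to $\cP_\Psi$, there are $G^-,G^+\in\cP_\Psi$ with $G^-\cx G\cx G^+$ and $H(F,G^\pm)\le4r$.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{Step 1: part (a).} The case $n=1$ is trivial, since $r_1>\sqrt2$. Let $n\ge2$ and $N=n+1$. Write $X_i=F^{-1}(U_i)$ with $U_i$ independent and uniform. The $U_i$ cut $(0,1)$ into intervals of lengths $d_1,\dots,d_N$. Let $\nu_j$ be the image under $F^{-1}$ of the uniform law on the $j$-th interval. Then $F=\sum_jd_j\nu_j$, and $\nu_j$ is carried by $[X_{j-1:n},X_{j:n}]$, where $X_{0:n}=0$ and $X_{N:n}=\infty$.

The \emph{convex smoothing} of a finite positive sequence is the sequence of increments of the greatest convex minorant of its partial sums. It is positive, has the same total, and its partial sums are no larger. The \emph{concave smoothing} uses the least concave majorant, and its partial sums are no smaller.

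For $1\le k\le N$, form the vector $w^k$ from the convex smoothing of $(d_1,\dots,d_{k-1})$, followed by $d_k$, followed by the concave smoothing of $(d_{k+1},\dots,d_N)$. Form $\tilde w^k$ in the same way with the two smoothings exchanged. Given $y$, choose $k$ with $X_{k-1:n}\le y\le X_{k:n}$, and set
\begin{align*}
P&=\sum_{j<k}w^k_j\,\delta_{X_{j:n}}+d_k\nu_k+\sum_{j>k}w^k_j\,\delta_{X_{j-1:n}},\\
Q&=\sum_{j<k}\tilde w^k_j\,\delta_{X_{j-1:n}}+d_k\nu_k+\sum_{j>k}\tilde w^k_j\,\delta_{X_{j:n}} .
\end{align*}
To pass from $F$ to $P$, we first move each $\nu_j$ with $j\ne k$ to the end of its interval nearest to $y$, and then smooth the weights. Both operations can only lower the cdf on $[0,y)$ and raise it on $[y,\infty]$. Hence $P\preceq_yF$, and in the same way $F\preceq_yQ$.

In each of the two laws, the atoms with index in $J_k=\{2,\dots,n\}\setminus\{k\}$ sit at order statistics of different ranks. Thus $\int\sqrt{dP\,dF_n}\ge\sum_{j\in J_k}(w^k_j/n)^{1/2}$, by the Cauchy--Schwarz inequality in case of ties, and likewise for $Q$. Therefore $\rho(F_n,F)\le R_n$, where
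\begin{equation}\label{Rn}
R_n^2=\max_{1\le k\le N}\ \max_{w\in\{w^k,\tilde w^k\}}\Big(2-2\sum_{j\in J_k}\sqrt{w_j/n}\Big).
\end{equation}
Lemma \ref{LeRn} gives $\Prob\{R_n<r_n\}\ge1-\alpha$.

\smallskip
\textit{Step 2: part (b).} Fix $r'$ with $\rho(F,G)<r'<r$, and a finite $t$ such that
\[
\sqrt{2\bar F(t)}+\sqrt{2\bar G(t)}\le r-r' .
\]
If the income range is $[0,b]$, take $t=b$. For a law $P$, let $P^{\wedge t}$ be its image under $x\mapsto\min(x,t)$, and define the cdf
\[
P^*(x)=\min\{P(x),G(t)\}\ \text{ for }x<t,\qquad P^*(x)=G(x)\ \text{ for }x\ge t .
\]
At each point, $P^*-G$ either vanishes or has the sign of $P-G$. So the map $P\mapsto P^*$ preserves the relations $P\preceq_yG$ and $G\preceq_yP$. The quantile functions of $P^*$ and $P^{\wedge t}$ agree on $(0,G(t)]$, whence $\tv(P^*,P^{\wedge t})\le\bar G(t)$. If $H(F,P)\le r'$, it follows that
\[
H(F,P^*)\le H(F,F^{\wedge t})+H(F^{\wedge t},P^{\wedge t})+H(P^{\wedge t},P^*)\le r .
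\]
The set $\cB=\{P:H(F,P)\le r,\ \bar P\le\bar G\text{ on }[t,\infty)\}\subset\cP$ is convex and weakly closed. We have shown that, for every $y$, it contains laws on both sides of $G$ in the order $\preceq_y$. Lemma \ref{LeBalance} then provides $G^\pm\in\cB$.

\smallskip
\textit{Step 3: part (c).} Let $P^\circ$ have survival function $\min(\bar P,\Psi)$. As $\bar G\le\Psi$, this map also preserves the two relations. Suppose that $H(F,P)\le r$. At a point where $\bar P>\Psi$ we have $\Psi<1$, and so
\[
\sqrt{\bar P}\le\sqrt{\bar F}+r\le\tfrac12\sqrt{\bar P}+r,
\]
that is, $\bar P\le4r^2$. If there are no such points, $P^\circ=P$. Otherwise their infimum $x_0$ satisfies $\bar P(x_0)\le4r^2$ by right continuity. The law $P^\circ$ agrees with $P$ on $[0,x_0)$ and gives at least as much mass to $x_0$. Hence $\tv(P,P^\circ)\le4r^2$ and $H(F,P^\circ)\le(1+\sqrt8)r\le4r$. We conclude by Lemma \ref{LeBalance} with $\cB=\{P\in\cP_\Psi:H(F,P)\le4r\}$.
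\end{proof}

The law of $R_n$ does not depend on $F$. Any radius $r$ with $\Prob\{R_n<r\}\ge1-\alpha$ may therefore replace $r_n$, and such a radius can be calibrated by simulation.

\subsection{Validity and optimality of the intervals}

\begin{theorem}\label{ThMain}
Let $F\in\cP$ and $n\ge1$. With probability at least $1-\alpha$, the following inequalities hold simultaneously for all indices $T$:
\begin{gather}
T_-(F,2r_n)\le\underline T_n\le T(F)\le\overline T_n\le T_+(F,2r_n),\label{chain}\\
T_-(F,r_n)\le\widehat T_n\le T_+(F,r_n).\label{plugin}
\end{gather}
\end{theorem}

The inner inequalities in \eqref{chain} give the coverage. The outer ones bound the intervals by values of the index at laws that are hard to distinguish from $F$. Likewise, \eqref{plugin} bounds the error of $\widehat T_n$ by the local Hellinger modulus at radius $r_n$.

To express this as optimality, call a statistic $\ell_m$ of $m$ i.i.d.\ observations a \emph{valid lower bound} for $T$ if $\Prob_G\{\ell_m>T(G)\}\le\alpha$ for all $G\in\cP$. Its observations may or may not be among $X_1,\dots,X_n$.

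\begin{corollary}\label{CoOpt}
For every index $T$, every valid lower bound $\ell_m$ and every $F\in\cP$,
\begin{equation}\label{oracle}
\Prob_F\{\ell_m>\underline T_n\}\le2\alpha+2r_n\sqrt m .
\end{equation}
This is at most $3\alpha$ when $m\le\alpha^2n/(196\log(n/\alpha))$. The same holds for upper bounds and $\overline T_n$.
\end{corollary}

On $[0,\infty)$, a very rare and very large income brings $D_F$ arbitrarily close to $1$, so no valid upper bound for it is informative. A restriction on the tail restores two-sided inference.

\begin{corollary}\label{CoTail}
Define the bounds instead as the infimum and the supremum of $T$ over $\{G\in\cP_\Psi:\rho(F_n,G)\le r_n\}$. They have simultaneous coverage at least $1-\alpha$ at every $F\in\cP_\Psi$. At every interior $F$ they satisfy \eqref{oracle} and its analogue for upper bounds, with $8r_n$ in place of $2r_n$, against all competitors that are valid on $\cP_\Psi$.
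\end{corollary}

\begin{proof}[Proof of Theorem \ref{ThMain}]
We work on the event $\rho(F_n,F)<r_n$. Theorem \ref{ThRho}(b), applied with centre $F_n$, gives laws $F^-\cx F\cx F^+$ with $H(F_n,F^\pm)\le r_n$. By \eqref{PD},
\[
\underline T_n\le T(F^-)\le T(F)\le T(F^+)\le\overline T_n .
\]
Exchanging the roles of $F$ and $F_n$ gives \eqref{plugin}. Finally, let $G\in\cP$ satisfy $H(F_n,G)\le r_n$. Then $\rho(F,G)<2r_n$ by Lemma \ref{LeMetric}. Hence there are $G^-\cx G\cx G^+$ with $H(F,G^\pm)\le2r_n$, and so $T_-(F,2r_n)\le T(G)\le T_+(F,2r_n)$.
\end{proof}

\begin{proof}[Proof of the corollaries]
If $H(F,G)\le r$, then $\tv(F^{\otimes m},G^{\otimes m})\le r\sqrt m$, and therefore $\Prob_F\{\ell_m>T(G)\}\le\alpha+r\sqrt m$. Letting $T(G)$ decrease to its infimum, we get
\[
\Prob_F\{\ell_m>T_-(F,r)\}\le\alpha+r\sqrt m .
\]
With $r=2r_n$, this and \eqref{chain} give \eqref{oracle}. Upper bounds are treated symmetrically.

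In Corollary \ref{CoTail}, coverage is Theorem \ref{ThRho}(a). On the same event, each $G$ in the confidence set has $\rho(F,G)<2r_n$. By Theorem \ref{ThRho}(c), it lies in convex order between two laws of $\cP_\Psi$ within Hellinger distance $8r_n$ of $F$. The preceding argument now applies inside $\cP_\Psi$.
\end{proof}

\subsection{The logarithm cannot be removed}

The index $D_G$ is the area between the curve $D_G(p)$ and the curve of perfect equality. Replacing perfect equality by a finite list of reference populations $F_\theta$, $\theta\in\Theta$, we obtain the scale invariant index
\begin{equation}\label{hard}
T(G)=\min_{\theta\in\Theta}\int_0^1\big(D_G(p)-D_{F_\theta}(p)\big)_+\,dp .
\end{equation}

\begin{theorem}\label{ThLog}
Let $0<\alpha<1/3$. There is a constant $C_\alpha$ such that, for every large $n$, some index of the form \eqref{hard} has the following property. For every valid lower bound $\ell_n$, there are $F\in\cP$ and a valid lower bound $\ell^*_m$, with $m\le C_\alpha n/\log n$, such that
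\[
\Prob_F\{\ell^*_m>\ell_n\}\ge1-3\alpha .
\]
\end{theorem}

\begin{proof}
By scaling, we may assume that the income range contains $[0,1]$. Let $k=\lfloor\log_4n\rfloor$, and for $0\le j\le k$ put
\[
p_j=4^{-j},\qquad s_j=\frac1{16}\sqrt{\frac{p_j}{n}}\le\frac{p_j}{16},\qquad x_j=(s_k/32)^j .
\]
For $\theta\in[-1,1]^k$, let $F_\theta$ be the law on $\{x_k,\dots,x_0\}$ with $F_\theta(x_j)=p_j+\theta_js_j$ for $1\le j\le k$.

\smallskip
\textit{Step 1: choice of the index and of $F$.} We use a random list, as in the covering argument of Wyner (1975). Let $\Theta$ consist of $\lceil e^{k/64}\rceil$ independent uniform points of $\{-1,1\}^k$. Call $\eta\in\{-1,1\}^k$ \emph{separated} if, for every $\theta\in\Theta$, at least $k/8$ coordinates satisfy $\eta_j=1$ and $\theta_j=-1$. By Hoeffding's inequality, the expected fraction of points that are not separated is at most $\lceil e^{k/64}\rceil e^{-k/32}$.

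In the $\chi^2$ divergence of $F_\theta$ from $F_{\mathbf 0}$, each atom $x_j$ with $0<j<k$ contributes at most $(3s_j/2)^2/(3p_j/4)=3/(256n)$. The two extreme atoms together contribute less than this. So the density of $F_\theta^{\otimes n}$ with respect to $F_{\mathbf 0}^{\otimes n}$ has second moment at most $e^{3k/256}$. Let $\Pi$ and $\Pi_\Theta$ be the averages of $F_\theta^{\otimes n}$ over $\{-1,1\}^k$ and over $\Theta$. The latter is an average of independent terms with mean $\Pi$, and the Cauchy--Schwarz inequality gives
\[
\E\,\tv(\Pi_\Theta,\Pi)\le\big(e^{3k/256}/e^{k/64}\big)^{1/2}=e^{-k/512}.
\]
Fix a list for which both this distance and the fraction above are $o(1)$, and define $T$ by \eqref{hard}.

As $T(F_\theta)=0$ for $\theta\in\Theta$, a valid $\ell_n$ satisfies $\Pi_\Theta\{\ell_n>0\}\le\alpha$, and hence $\Pi\{\ell_n>0\}\le\alpha+o(1)$. For large $n$ there is thus a separated $\eta$ such that $F=F_\eta$ satisfies
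\begin{equation}\label{blind}
\Prob_F\{\ell_n>0\}\le2\alpha .
\end{equation}

\smallskip
\textit{Step 2: laws with a small index.} Put $\tau=x_ks_k/16$. Suppose that $T(G)<\tau$ and $G([1,\infty))\ge1/2$, and let $\theta$ attain the minimum in \eqref{hard}. We claim that
\begin{equation}\label{null}
G(x_j)<F_\theta(x_j)+s_j/8\qquad(1\le j\le k).
\end{equation}
Assume that this fails for some $j$. Take $p$ with $s_j/16\le p-F_\theta(x_j)\le s_j/8$, so that $p<1/2$. Then $L_G(p)\le px_j$ and $M_G(p)\ge p$. On the other hand, $L_{F_\theta}(p)\ge x_{j-1}s_j/16\ge2x_j$ and $M_{F_\theta}(p)\le1$. Hence $D_G(p)-D_{F_\theta}(p)\ge x_j$ on an interval of length $s_j/16$, which contradicts $T(G)<\tau$.

\smallskip
\textit{Step 3: the competitor.} Set
\[
\phi=\sum_{j:\,\eta_j=1}p_j^{-1/2}\one_{[0,x_j]},\qquad g=\frac{k}{256\sqrt n}.
\]
For $G$ as in Step 2, separation and \eqref{null} give
\[
\int\phi\,d(F-G)\ge\frac1{16\sqrt n}\sum_{j:\,\eta_j=1}\Big(1-\theta_j-\frac18\Big)\ge\frac{1}{16\sqrt n}\Big(\frac k4-\frac k8\Big)=2g .
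\]
Both $F(x_j)$ and $G(x_j)$ are at most $2p_j$. Under either law, the second moment of $\phi$ is therefore at most $2\sum_{i,j=1}^k2^{-|i-j|}\le6k$.

Let $\ell_m^*=\tau$ if the sample mean of $\phi$ exceeds $\int\phi\,dF-g$ and more than $60\%$ of the $m$ observations lie in $[1,\infty)$. Let $\ell_m^*=0$ otherwise. Choose the least $m$ with
\[
\frac{6k}{mg^2}+\frac{25}m\le\alpha,
\]
so that $m\le C_\alpha n/\log n$.

Since $T\ge0$, validity needs to be checked only when $T(G)<\tau$. In that case Chebyshev's inequality gives $\Prob_G\{\ell_m^*=\tau\}\le\alpha$: we apply it to $\phi$ if $G([1,\infty))\ge1/2$, and to $\one_{[1,\infty)}$ otherwise. Since $F(\{1\})>0.7$, it also gives $\Prob_F\{\ell_m^*=\tau\}\ge1-\alpha$. Together with \eqref{blind}, this proves the theorem.
\end{proof}

\subsection{Asymptotic normality of the estimator $\widehat T_n$}

Efficiency theory rests on differentiability along paths that are smooth in the Hellinger distance (van der Vaart, 1991). For a general functional, such differentiability says nothing about $T(F_n)$, because $F_n$ is not close to $F$ in that distance. For an index, a quantitative form of it is sufficient.

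Let $I_F$ be the smallest closed interval carrying $F$. For $K\ge1$, consider the laws whose two tails are dominated by those of $F$:
\[
\cU_K=\{G:\ G(x)\le KF(x)\text{ and }\bar G(x)\le K\bar F(x)\text{ for all }x\}\subset\cP .
\]

\begin{theorem}\label{ThCLT}
Let $T$ be an index with $T(F)$ finite. Let $h:I_F\to(-\infty,\infty]$ be convex and continuous, with $\int h^2dF<\infty$. Assume that for every $K$, as $\epsilon\to0$,
\begin{equation}\label{diff}
\sup_{G\in\cU_K,\ H(F,G)\le\epsilon}\Big|T(G)-T(F)-\int h\,d(G-F)\Big|=o\Big(\frac{\epsilon}{|\log\epsilon|^3}\Big).
\end{equation}
Then
\[
\sqrt n\big(\widehat T_n-T(F)\big)=\frac1{\sqrt n}\sum_{i=1}^n\big(h(X_i)-\E h(X)\big)+o_{\mathbf P}(1)\ \Longrightarrow\ \mathcal N\big(0,\operatorname{Var}h(X)\big).
\]
\end{theorem}

\begin{proof}
We apply Theorem \ref{ThRho} within narrow income groups.

\smallskip
\textit{Step 1: construction.} Let $J=\lceil2\log_2n\rceil$ and $s=\lceil\log^4n\rceil$. For $1\le j\le J$, divide each of the intervals $(2^{-j-1},2^{-j}]$ and $(1-2^{-j},1-2^{-j-1}]$ into $s$ equal cells. This gives $q=2Js=O(\log^5n)$ cells $(u_i,u_i']$, of lengths $\pi_i$, with
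\begin{equation}\label{cells}
u_i'\le2u_i,\qquad1-u_i\le2(1-u_i').
\end{equation}
Generate the sample from uniform variables as before. With probability at least $1-1/n$ all of them fall in the cells, and we work on this event.

Let $n_i$ be the count of cell $i$, and $\widehat F^{(i)}$ the empirical law of its incomes. Given the counts, these incomes are i.i.d.\ from a law $F^{(i)}$ carried by $I_i=[F^{-1}(u_i),F^{-1}(u_i')]$. We use Theorem \ref{ThRho}(a) with $\alpha=1/n$. Outside an event of probability at most $q/n$, all nonempty cells satisfy
\[
\rho(F^{(i)},\widehat F^{(i)})<\epsilon_i:=10\sqrt{(\log n)/n_i}.
\]
For a given $y$, choose $P_i\preceq_y\widehat F^{(i)}$ with $H(F^{(i)},P_i)\le\epsilon_i$. Moving each point to the nearest point of $I_i$ preserves both properties, so we may take $P_i$ carried by $I_i$. Then
\[
P=\sum_i\frac{n_i}{n}P_i\preceq_yF_n .
\]
We construct $Q$ with $F_n\preceq_yQ$ in the same way. The bounds below hold for both laws, uniformly in $y$.

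\smallskip
\textit{Step 2: three bounds.} Let $\tilde F=\sum_i(n_i/n)F^{(i)}$. As $\E(\sqrt{n_i/n}-\sqrt{\pi_i})^2\le1/n$ and the cells omit a mass of at most $n^{-2}$, we have $H^2(F,\tilde F)=O_{\mathbf P}(q/n)$. By convexity, $H^2(\tilde F,P)\le100\,q(\log n)/n$. Hence
\begin{equation}\label{b1}
H(F,P)=O_{\mathbf P}\big(n^{-1/2}\log^3n\big).
\end{equation}

Let $V_i$ be the total variation of $h$ on $I_i$. The function $h\circ F^{-1}$ is square integrable and is monotone near $0$ and near $1$. Its values at $u$ and at $1-u$ are therefore $O(u^{-1/2})$. By convexity, so is the variation of $h$ on $[F^{-1}(u),F^{-1}(1-u)]$. Summing over the dyadic intervals, we get $\sum_i\sqrt{\pi_i}\,V_i=O(J/\sqrt s)=O(1/\log n)$. By Lemma \ref{LeMetric}, the cdfs $P_i$ and $\widehat F^{(i)}$ differ by at most $3\epsilon_i$. Integration by parts and $\E\sqrt{n_i}\le\sqrt{n\pi_i}$ now yield
\begin{equation}\label{b2}
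\Big|\int h\,d(P-F_n)\Big|\le\frac{30\sqrt{\log n}}n\sum_i\sqrt{n_i}\,V_i=O_{\mathbf P}\big((n\log n)^{-1/2}\big).
\end{equation}

Finally, $P_i(x)>0$ implies $u_i\le F(x)$, and then $u_i'\le2F(x)$ by \eqref{cells}. So $P(x)\le E_n(2F(x))$, where $E_n$ is the empirical cdf of the uniform variables. By Daniels (1945), $\Prob\{\sup_uE_n(u)/u\ge K\}=1/K$ for $K\ge1$. The upper tail is symmetric. Thus $P,Q\in\cU_{2K}$ for all $y$, outside an event of probability at most $2/K$.

\smallskip
\textit{Step 3: conclusion.} For constants $A$ and $K$, let $\cB$ consist of the laws $G\in\cU_{2K}$ that are carried by the compact interval $\bigcup_iI_i$ and satisfy
\[
H(F,G)\le An^{-1/2}\log^3n,\qquad\Big|\int h\,d(G-F_n)\Big|\le A(n\log n)^{-1/2}.
\]
This set is convex and weakly closed, because $h$ is finite and continuous on that interval. If $A$, $K$ and $n$ are large, then with probability as close to one as we wish it contains $P$ and $Q$ for every $y$. Lemma \ref{LeBalance} then gives $G^\pm\in\cB$ with $G^-\cx F_n\cx G^+$. By \eqref{diff}, both $T(G^-)$ and $T(G^+)$ equal
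\[
T(F)+\int h\,d(F_n-F)+o(n^{-1/2}),
\]
and $\widehat T_n$ lies between them by \eqref{PD}.
\end{proof}

\section{Proofs}\label{proofs}

\begin{lemma}\label{LeMetric}
The function $\rho$ is a metric, and $\sup_x|\sqrt{\bar F(x)}-\sqrt{\bar G(x)}|\le\rho(F,G)\le H(F,G)$.
\end{lemma}

\begin{proof}
Taking $P=Q=G$ in \eqref{rho} gives the upper bound. Taking $y=0$ gives $\bar P\le\bar G\le\bar Q$, hence the lower bound.

Fix $y$. We have $P\preceq_yQ$ if and only if there are random variables $Y\sim P$ and $Z\sim Q$ such that $Y$ lies in the closed interval between $y$ and $Z$. Sufficiency is clear, and for necessity we take $Y=P^{-1}(U)$ and $Z=Q^{-1}(U)$ with $U$ uniform. Conditioning on $Z$ gives an \emph{inward} Markov kernel $\kappa$, with $Q\kappa=P$ and $S\kappa\preceq_yS$ for every law $S$. Conditioning on $Y$ gives an \emph{outward} kernel $\kappa$, with $P\kappa=Q$ and $S\preceq_yS\kappa$ for every $S$. On the exceptional null sets, both kernels are defined as the identity.

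To prove symmetry, assume \eqref{rho}. Choose an outward $\kappa$ with $P\kappa=G$ and an inward $\kappa'$ with $Q\kappa'=G$. Then $F\kappa'\preceq_yF\preceq_yF\kappa$. Moreover $H(G,F\kappa)\le H(P,F)\le r$, and similarly $H(G,F\kappa')\le r$. Hence $\rho(G,F)\le\rho(F,G)$.

For the triangle inequality, let $r>\rho(F,G)$ and $r'>\rho(G,G')$. Take $P\preceq_yG$ with $H(F,P)\le r$, and $P'\preceq_yG'$ with $H(G,P')\le r'$. Choose an inward $\kappa$ with $G\kappa=P$. Then $P'\kappa\preceq_yG'$ and
\[
H(F,P'\kappa)\le H(F,P)+H(G\kappa,P'\kappa)\le r+r' .
\]
Outward kernels give the law on the other side of $G'$ in the same way.
\end{proof}

\begin{lemma}\label{LeBalance}
Let $G$ have finite mean. Let $\cB$ be a convex, weakly closed set of laws on $[0,\infty]$ whose survival functions are bounded by one integrable function. Suppose that, for every $y\in[0,\infty]$, there are $P,Q\in\cB$ with $P\preceq_yG\preceq_yQ$. Then there are $G^-,G^+\in\cB$ with $G^-\cx G\cx G^+$.
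\end{lemma}

\begin{proof}
The set $\cB$ is weakly compact, and the mean $\mu_P=\int\bar P\,dx$ is continuous on it by dominated convergence. Let $Y_+$ be the set of $y$ for which some $P\in\cB$ satisfies $P\preceq_yG$ and $\mu_P\ge\mu_G$. Define $Y_-$ likewise with $\mu_P\le\mu_G$. The two sets cover $[0,\infty]$, and $0\in Y_-$, $\infty\in Y_+$.

Both sets are closed. Indeed, suppose that $y_i\to y$ and $P_i\preceq_{y_i}G$, and pass to a subsequence with $P_i\to P$. The inequalities defining $P\preceq_yG$ hold at the continuity points $x\ne y$ of $P$, and then everywhere by right continuity.

Since $[0,\infty]$ is connected, some $y$ belongs to both sets. A mixture $G^-\in\cB$ of the two corresponding laws has mean $\mu_G$ and satisfies $G^-\preceq_yG$. The function $x\mapsto\int_0^x(G-G^-)(t)\,dt$ is nondecreasing up to $y$, is nonincreasing afterwards, and vanishes at $0$ and at $\infty$. It is therefore nonnegative, which is equivalent to $G^-\cx G$. This last step is the cut criterion of Karlin and Novikoff (1963). The construction of $G^+$ is the same, with the roles of $0$ and $\infty$ exchanged.
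\end{proof}

The next lemma is where the logarithm arises: a concave majorant of a random walk of length $n$ has about $\log n$ faces. The same fact underlies the results of Groeneboom and Pyke (1983) on the uniform empirical cdf.

\begin{lemma}\label{LeRn}
For $n\ge2$ and $0<\alpha\le1/2$, the variable in \eqref{Rn} satisfies $\Prob\{R_n<r_n\}\ge1-\alpha$.
\end{lemma}

\begin{proof}
Write $d_j=\xi_j/\sum_{i=1}^N\xi_i$, with $\xi_j$ independent standard exponential variables. Each of the $2N$ vectors $w$ in \eqref{Rn} is proportional to the vector $v$ obtained by applying the same smoothings to $(\xi_j)$. Put $W=\sum_{j=1}^N(\sqrt{v_j}-1)^2$.

Consider three unit vectors in $\mathbb R^{N+1}$. The first is $a=(\sqrt{w_1},\dots,\sqrt{w_N},0)$, and the second is $u=N^{-1/2}(1,\dots,1,0)$. The third, $e$, equals $n^{-1/2}$ on $J_k$ and vanishes on the other coordinates except the last. The expression maximized in \eqref{Rn} is $\|a-e\|^2$. We have
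\[
\|u-e\|^2\le2-\frac{2(n-2)}{n+1/2}\le\frac5n .
\]
Also, with $c=\langle a,u\rangle\in[0,1]$,
\[
\|a-u\|^2=2(1-c)\le2(1-c^2)=2\min_\lambda\|\lambda a-u\|^2\le2W/N .
\]
Taking the maximum over the $2N$ vectors, we get
\begin{equation}\label{RW}
\sqrt n\,R_n\le\sqrt5+\sqrt{2\max W}.
\end{equation}

We now use the following description of the concave majorant of a random walk with $l$ i.i.d.\ continuous steps (Abramson and Pitman, 2011, Theorem 1). Up to order, the lengths of its faces are distributed as the cycle lengths of a uniform random permutation of $l$ objects. Given the lengths, the increments over the faces are independent, and that of a face of length $j$ is distributed as a sum of $j$ steps. A change of sign gives the same statement for the convex minorant.

A face of length $j$ thus contributes $Z=(\sqrt{\Gamma_j}-\sqrt j)^2$ to $W$, where $\Gamma_j$ is a gamma variable of shape $j$. Chernoff's bound and the inequality $x-1-\log x\ge(\sqrt x-1)^2$ give $\Prob\{Z>t\}\le2e^{-t}$. Hence
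\[
\E e^{Z/2}\le\int_0^\infty\min(1,2z^{-2})\,dz=2\sqrt2<3 .
\]
The number $\gamma_l$ of cycles of the permutation satisfies $\E3^{\gamma_l}=3\cdot4\cdots(l+2)/l!=\binom{l+2}2$. The three blocks of $v$ are independent, with lengths $k-1$, $1$ and $N-k$. Therefore
\[
\E e^{\max W/2}\le2\cdot3\sum_{l=0}^n\binom{l+2}2\binom{n-l+2}2=6\binom{n+5}5\le6n^5 .
\]
By Markov's inequality, $\max W\le2\log(6n^5/\alpha)\le10\log(n/\alpha)$ with probability at least $1-\alpha$. As $\log(n/\alpha)>1$, the bound \eqref{RW} then gives $\sqrt n\,R_n\le3\sqrt{5\log(n/\alpha)}$, and $3\sqrt5<7$.
\end{proof}

\section{The comparison between the poorest and the richest}\label{application}

We return to \eqref{DG}, assuming $\mu_F>0$. Theorem \ref{ThMain} gives at once a bound for $D_F$ and a band for the whole curve $D_F(p)$, with no need to keep $p$ away from zero. If it is applied to the gross and to the net incomes of the same households, all statements hold together with probability at least $1-2\alpha$, whatever the dependence between the two.

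For a law $G$ with positive mean, set $A=L_G-L_F$, $B=M_G-M_F$ and $d(p)=D_F(p)-D_G(p)$. Then
\begin{gather}
A(p)=\int_0^\infty\big[\min(p,F)-\min(p,G)\big]dx,\quad B(p)=\int_0^\infty\big[\min(p,\bar G)-\min(p,\bar F)\big]dx,\label{AB}\\
d=\frac A{M_F}-\frac{L_G}{M_G}\,\frac B{M_F}=\frac A{M_F}-\frac{L_FB}{M_F^2}-\frac{d\,B}{M_F}.\label{d}
\end{gather}
Since $L_G\le M_G$ and $M_F(p)\ge\mu_Fp$, it follows that
\begin{equation}\label{L1}
|D_G-D_F|\le\int_0^1\min\Big(1,\frac{2\|G-F\|_1}{\mu_Fp}\Big)dp,\qquad\text{where }\|G-F\|_1=\int_0^\infty|G-F|\,dx .
\end{equation}

The first consequence concerns infinite variance. The lower bound below is computed without knowledge of the tail exponent.

\begin{corollary}
Let $\bar F(x)=O(x^{-\beta})$ with $1<\beta<2$, and fix $\alpha$. There is a constant $C$ such that, for all $n\ge2$, with probability at least $1-\alpha$,
\[
0\le D_F-\underline D_n\le C\Big(\frac{\log n}n\Big)^{1-1/\beta}\log n .
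\]
If $F\in\cP_\Psi$ with $\Psi(x)=O(x^{-\beta})$, the length of the interval of Corollary \ref{CoTail} obeys a bound of the same order.
\end{corollary}

\begin{proof}
We may assume that $n$ is large. Let $\epsilon=2r_n$, $t=F^{-1}(1-\epsilon^2)$ and $H(F,G)\le\epsilon$. A nondecreasing transformation $f$ of incomes with $f(x)/x$ nonincreasing can only raise the Lorenz curve (Fellman, 1976). Hence $D_G\ge D_{G^{\wedge t}}$. Considering $x<t$ and $x\ge t$ separately, we find $|G^{\wedge t}-F|\le3\min(\bar F,\epsilon\sqrt{\bar F})$, and the integral of this function is $O(\epsilon^{2-2/\beta})$. The first claim now follows from \eqref{L1} and \eqref{chain}.

For the second, Lemma \ref{LeMetric} gives $|G-F|\le\min(\Psi,2\epsilon\sqrt\Psi)$ for all $G\in\cP_\Psi$ with $\rho(F,G)\le\epsilon$, and we use \eqref{L1} again.
\end{proof}

To illustrate Theorem \ref{ThCLT}, we recover the central limit theorem of Davydov and Greselin (2017), without assuming that $F$ is continuous. Their weight functions are
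\[
\omega_1(t)=\int_t^1\frac{dp}{M_F(p)},\qquad\omega_2(t)=\int_{1-t}^1\frac{L_F(p)}{M_F(p)^2}\,dp .
\]
We put $\omega=\omega_1-\omega_2$. (Their statement has the sum, but their proof produces the difference.)

\begin{corollary}
If $\E X^{2+\delta}<\infty$ for some $\delta>0$, then Theorem \ref{ThCLT} applies to $D_F$ with $h(x)=-\int_{F^{-1}(1/2)}^x\omega(F(z))\,dz$.
\end{corollary}

\begin{proof}
Let $v=\min(F,\bar F)$, and choose $0<\gamma<1/2$ with $\int v^{1/2-\gamma}dx<\infty$. The function $\omega$ is decreasing and $|\omega(t)|\le|\log(t(1-t))|/\mu_F$. So $h$ is convex, and Minkowski's inequality gives $\|h\|_{L^2(F)}\le\int\sqrt v\,|\omega(F)|\,dx<\infty$.

Let $G\in\cU_K$ and $H(F,G)\le\epsilon$, with $\epsilon$ small. Then $|G-F|\le C\min(v,\epsilon\sqrt v)$, where $C$ denotes constants depending on $F$ and $K$. The integrands in \eqref{AB} are bounded both by $2\epsilon\sqrt p$ and by $C\epsilon\sqrt v$, hence by $C\epsilon p^\gamma v^{1/2-\gamma}$. Thus $|A|/M_F$ and $|B|/M_F$ are at most $C\epsilon p^{\gamma-1}$, and $|d|\le\min(1,C\epsilon p^{\gamma-1})$. The last term in \eqref{d} is therefore at most $C(\epsilon p^{\gamma-1})^{1+\gamma}$, which is integrable in $p$. Integrating \eqref{d}, we obtain
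\[
D_G-D_F=\int_0^\infty\big[\Phi_1(G)-\Phi_1(F)+\Phi_2(\bar G)-\Phi_2(\bar F)\big]dx+O(\epsilon^{1+\gamma}),
\]
where
\[
\Phi_1(t)=\int_0^1\frac{\min(p,t)}{M_F(p)}\,dp,\qquad\Phi_2(t)=\int_0^1\frac{\min(p,t)L_F(p)}{M_F(p)^2}\,dp .
\]
We have $\Phi_1'(t)=\omega_1(t)$, $\Phi_2'(1-t)=\omega_2(t)$ and $|\Phi_i''(t)|\le1/(\mu_Ft)$. The first order Taylor remainder of $\Phi_i$ from $t$ to $t'$ is thus at most
\[
\frac{t'\log(t'/t)-t'+t}{\mu_F}\le\frac{(t'-t)^2}{\mu_Ft}.
\]
The linear terms give $\int\omega(F)(G-F)\,dx=\int h\,d(G-F)$. The remainders contribute at most
\[
C\int_{\{v>0\}}\frac{(G-F)^2}v\,dx\le C\epsilon^{1+\gamma}\int v^{(1-\gamma)/2}dx=O(\epsilon^{1+\gamma}).
\]
This proves \eqref{diff}.
\end{proof}

\section{Concluding remarks}\label{conclusion}

The transfer principle was introduced as an ethical requirement, and we have shown that it is also a sufficient regularity condition for inference. Any index that satisfies it has finite-sample confidence bounds, which remain valid if the index is selected from the data. At every income distribution, these bounds lose at most a factor of order $\log n$ in sample size against any valid competitor. Functionals of the Davydov--Greselin curve already show that no general method can lose less.

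The index in Theorem \ref{ThLog} depends on $n$, and we do not claim that the logarithm is needed for every index. For one smooth index fixed in advance, the normal limit of Theorem \ref{ThCLT} involves no logarithm, although it offers only an asymptotic guarantee. The constant $7$ has not been optimized, and in applications the radius should be taken from the law of $R_n$. All results assume independent sampling; weighted and clustered survey designs are not covered.

\section*{References}

\def\hang{\par\smallskip\hangindent=\parindent\noindent}

\hang Abramson J., Pitman J. 2011. Concave majorants of random walks and related Poisson processes, \textit{Combinatorics, Probability and Computing}, 20, 651--682. arXiv:1011.3262.

\hang Baggerly K. A. 1998. Empirical likelihood as a goodness-of-fit measure, \textit{Biometrika}, 85, 535--547.

\hang Bahadur R. R., Savage L. J. 1956. The nonexistence of certain statistical procedures in nonparametric problems, \textit{Annals of Mathematical Statistics}, 27, 1115--1122.

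\hang Compton S., Li J. 2026. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more, arXiv:2606.11469.

\hang Compton S., Valiant G. 2025. Attainability of two-point testing rates for finite-sample location estimation, arXiv:2502.05730.

\hang Daniels H. E. 1945. The statistical theory of the strength of bundles of threads. I, \textit{Proceedings of the Royal Society A}, 183, 405--435.

\hang Davidson R., Flachaire E. 2007. Asymptotic and bootstrap inference for inequality and poverty measures, \textit{Journal of Econometrics}, 141, 141--166.

\hang Davydov Yu., Greselin F. 2017. Inferential results for a new measure of inequality, arXiv:1706.05576.

\hang Deng Z., Zollo T. P., Snell J. C., Pitassi T., Zemel R. 2023. Distribution-free statistical dispersion control for societal applications, arXiv:2309.13786.

\hang Donoho D. L. 1988. One-sided inference about functionals of a density, \textit{Annals of Statistics}, 16, 1390--1420.

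\hang Donoho D. L., Liu R. C. 1991. Geometrizing rates of convergence, II, \textit{Annals of Statistics}, 19, 633--667.

\hang Dufour J.-M., Flachaire E., Khalaf L., Zalghout A. 2022. Directional tests and confidence bounds on economic inequality, \textit{Working paper}.

\hang Fellman J. 1976. The effect of transformations on Lorenz curves, \textit{Econometrica}, 44, 823--824.

\hang Greselin F., Pasquazzi L., Zitikis R. 2010. Zenga's new index of economic inequality, its estimation, and an analysis of incomes in Italy, \textit{Journal of Probability and Statistics}, Article 718905.

\hang Groeneboom P., Pyke R. 1983. Asymptotic normality of statistics based on the convex minorants of empirical distribution functions, \textit{Annals of Probability}, 11, 328--345.

\hang Karlin S., Novikoff A. 1963. Generalized convex inequalities, \textit{Pacific Journal of Mathematics}, 13, 1251--1279.

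\hang Lam H. 2019. Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization, \textit{Operations Research}, 67, 1090--1105.

\hang van der Vaart A. W. 1991. On differentiable functionals, \textit{Annals of Statistics}, 19, 178--204.

\hang Wyner A. D. 1975. The common information of two dependent random variables, \textit{IEEE Transactions on Information Theory}, 21, 163--179.

\end{document}
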